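# THE LIMITS OF CONVOLUTIVE SPARSE BOUNDED COMPONENT ANALYSIS ON NON-EQUALIZABLE CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The separation guarantee of Babatas and Erdogan for convolutive Sparse Bounded Component Analysis (SBCA) assumes that the mixing channel has a finite impulse response (FIR) inverse. This article determines how far that assumption can be relaxed. We keep their local dominance assumption on the $p$ sources and allow any noiseless FIR channel of full normal column rank.

We find the exact supremum of the long-window SBCA objective for every such channel. With perfect separation scored as 1, the supremum is 1 if the channel has no spectral null. It lies between $2^{-p}$ and $2^{-r}$ if the rank drops by $r$ at some frequency. For white sources and windows proportional to the system length, the global maximizers approach perfect separators as the separator length grows if and only if there is no spectral null. Separators with vanishing distortion exist in both cases. The upper bounds follow from a sharp extension of Schinzel's determinant inequality to seminorms.

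***Index Terms*—** Convolutive Blind Source Separation, Sparse Bounded Component Analysis, Spectral Nulls, Mahler Measure, Determinant Inequalities.

## 1. INTRODUCTION

Convolutive Blind Source Separation seeks to recover signals that an unknown channel has mixed across both sensors and time [1]. Bounded Component Analysis uses the geometry of the source domain for this purpose, in place of independence [2]. Volume ratio criteria were developed for instantaneous mixtures in [3], for convolutive mixtures in [4], and for sparse sources in [5].

Babatas and Erdogan [6] proposed a convolutive criterion for sparse sources. Their theorem states that its global maxima are perfect separators if the sources are locally dominant and the channel is equalizable by an FIR filter. Later work gave time and frequency domain versions [7] and weakened the source assumption for instantaneous mixtures [8].

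Equalizability is restrictive. A square channel has it only if its determinant is a monomial. A channel that mixes two or more sources by pure delays never has it, however many sensors are used. Nevertheless, every FIR channel of full normal column rank can be inverted with arbitrarily small distortion. One may therefore hope that long separators make the assumption unnecessary.

We show that spectral nulls are the precise obstruction.

- A long-window objective value above $1/2$ forces the overall system to have a stable inverse, with a sharp bound independent of its size and length (Theorem 2).
- For every channel, the supremum of the long-window objective is the value of a convex program determined by the spectral nulls (Theorem 3).
- For white sources and windows proportional to the system length, a single null keeps all global maximizers away from perfect separation, for all large separator lengths (Theorem 4).

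The main tool is a determinant inequality (Theorem 1). Its special case for real matrices and the seminorm $|\sum_j x_j|$ is due to Schinzel [9], and Akhtari and Vaaler extended that case to exterior products [10].

The closest result on filters is due to Dobrowolski [11]. Answering a question of Schinzel, he proved that a polynomial with a zero on the unit circle has Mahler measure at most half the $\ell_1$ norm of its coefficients. This gives the upper bound $1/2$ for channels with a null. Theorem 3 replaces it by the exact value, for any number of sources and nulls.

Inversion bounds under a pointwise lower bound on a scalar frequency response are studied in [12–14]. Theorem 2 concerns matrices and assumes only a bound on the geometric mean of the determinant.

Section 2 fixes the setup, Section 3 contains the theorems and their proofs, and Section 4 solves three examples.

## 2. CONVOLUTIVE SBCA SETUP WITHOUT EQUALIZABILITY

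We use the following conventions.

- **Filters.** A filter is a real Laurent polynomial in the unit delay $z$, possibly vector or matrix valued. A common delay affects none of our criteria, so causality can always be restored. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken over all coefficients. With $e_j$ the coordinate vectors, put $\|G\|=\max_j\|Ge_j\|_1$. The Mahler measure of a scalar filter is
$$\mu(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|f(e^{i\omega})|\,d\omega\Big).$$

- **Channel.** The channel $H$ is a $q\times p$ filter of length $K$. We assume throughout that it has full normal column rank, meaning that $H(z)$ has rank $p$ for some $z$. A *null pair* $(\zeta,v)$ satisfies $|\zeta|=1$, $v\in\mathbb C^p\setminus\{0\}$ and $H(\zeta)v=0$. We then call $\zeta$ a *spectral null*.

- **Separator.** The separator $W$ is a $p\times q$ filter of length $M$. The overall system $G=WH$, assumed nonzero, has length $P=K+M-1$ and rows $g_1,\dots,g_p$. The rows of the block Toeplitz matrix $\Gamma_N(G)$ are the coefficient vectors of $z^kg_i$ for $0\le k<N$. Put $\Delta_N(G)=\det(\Gamma_N(G)\Gamma_N(G)^T)$ and $\Delta_0=1$.

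- **Distortion.** A perfect separator has an overall system $\Pi$ with one monomial in each row and column, and zeros elsewhere. The distortion of $G$, which counts both cross-talk and echoes, is
$$\delta(G)=\inf_\Pi\|G-\Pi\|_2^2/\|G\|_2^2 .$$

For each separator length and window length $N\ge P$ considered, we make the local dominance assumption of [6].

**Assumption (A1):** The vectors formed by $N+P-1$ consecutive source samples lie in the unit $\ell_1$ ball and include all its vertices.

Let $\hat R$ be the sample covariance of these vectors. Under (A1), the objective of [6] is
$$J_N(G)=\frac{\sqrt{\det(\Gamma_N(G)\hat R\,\Gamma_N(G)^T)}}{\|G\|^{Np}}.$$
We call the sources *white* if $\hat R$ is a multiple of the identity. For example, a record is white and satisfies (A1) if each source has one spike $+1$ and one spike $-1$, all surrounded by long runs of zeros. For white sources, $(J_N(G)/J_N(I))^{1/N}$ equals
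$$\mathcal J_N(G):=\frac{\Delta_N(G)^{1/(2N)}}{\|G\|^p}.$$

The matrix Szegő theorem [15] states that, if $\det G\not\equiv0$, the ratio $\Delta_{N+1}/\Delta_N$ is nonincreasing with limit $\mu(\det G)^2$. Hence
$$\Delta_N(G)\ge\mu(\det G)^{2(N-k)}\Delta_k(G),\qquad 0\le k\le N. \tag{1}$$
It follows that $\mathcal J_N(G)$ converges from above to the *long-window objective*
$$\mathcal J(G):=\frac{\mu(\det G)}{\|G\|^p}.$$

This limit does not require whiteness. If $\hat R$ has condition number $\kappa$, Cauchy interlacing places $(J_N(G)/J_N(I))^{1/N}$ within a factor $\kappa^{(P-1)p/(2N)}$ of $\mathcal J_N(G)$. The limit is therefore the same whenever $\kappa=e^{o(N)}$.

## 3. LIMITS OF THE CONVOLUTIVE SBCA APPROACH

### 3.1. A Determinant Inequality

For weights $w_j>0$, write $\|x\|_w=\sum_jw_j|x_j|$.

**Theorem 1:** *Let $\nu$ be a seminorm on $\mathbb R^m$ or $\mathbb C^m$ with $\nu(e_j)\le w_j$ for all $j$. Let $X$ be an $n\times m$ matrix over the same field, with rows $x_1,\dots,x_n$. For every set $S$ of $n$ columns,*
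$$|\det X_S|\prod_{j\in S}\big(w_j+\nu(e_j)\big)\le\prod_{i=1}^n\big(\|x_i\|_w+\nu(x_i)\big). \tag{2}$$

Coordinate vectors give equality. The condition on $\nu$ cannot be relaxed by any factor $\rho>1$: take $w=(1,1)$, $\nu(a,b)=\rho|a+b|$, and the rows $(1,0)$ and $(1,-1)$.

The proof rests on a statement that involves no seminorm.

**Lemma 1:** *Let $X$ be a complex matrix with $n$ rows, each of $\ell_1$ norm at most 2. Let $Q$ be a set of $n-1$ columns such that every minor with columns in $Q$ has modulus at most 1. Put $y_k=\det[X_Q\;\;Xe_k]$. Then $\|y\|_1\le2$.*

**Proof:** We use induction on $n$. For $n=1$, the vector $y$ is the row itself.

Let $n\ge2$. Replace the columns outside $Q$ by their sum, with unimodular weights that align the phases of the $y_k$. The hypotheses are preserved, $X$ becomes square, and we must show $|\det X|\le2$. Call a minor *tight* if it has order at least 1, columns in $Q$, and modulus 1.

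Suppose that no minor is tight. Let $k$ index a cofactor of the first row with largest modulus. Move that row along a segment to $2\omega e_k$, where $|\omega|=1$ is chosen to preserve the phase of the determinant. Along this segment $|\det X|$ does not decrease. The hypotheses hold up to and including the first point at which a minor becomes tight.

If there is no such point, then $k\notin Q$, since otherwise the entry in column $k$ would pass through modulus 1. The final determinant then has twice the modulus of a minor in $Q$, and we are done.

We may therefore assume that some minor is tight. After permutations,
$$X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix},\qquad|\det X_{11}|=1,$$
where $X_{11}$ has order $s$, with $1\le s\le n-1$, and its columns lie in $Q$.

Apply the induction hypothesis to $[X_{11}\;X_{12}]$, with all columns of $X_{11}$ except the $j$th as the distinguished set. By Cramer's rule, the resulting vector is a unimodular multiple of row $j$ of $[I\;\;X_{11}^{-1}X_{12}]$. Hence every row of $X_{11}^{-1}X_{12}$ has $\ell_1$ norm at most 1.

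It follows that every row of the Schur complement $X'=X_{22}-X_{21}X_{11}^{-1}X_{12}$ has $\ell_1$ norm at most 2. Each minor of $X'$ has the same modulus as the minor of $X$ obtained by adjoining the rows and columns of $X_{11}$. Thus $X'$ satisfies the hypotheses with the remaining $n-s-1$ columns of $Q$. A second use of the induction hypothesis gives $|\det X|=|\det X'|\le2$. ∎

**Proof of Theorem 1:** Replace $w_j$ by $(w_j+\nu(e_j))/2$, and add to $\nu$ the weighted $\ell_1$ seminorm with weights $(w_j-\nu(e_j))/2$. Both sides of (2) are unchanged, and now $\nu(e_j)=w_j$. A zero row makes (2) trivial. After scaling columns and rows, we may therefore assume
$$w_j=\nu(e_j)=1,\qquad\|x_i\|_1+\nu(x_i)=2.$$
It suffices to show that all minors of $X$ have modulus at most 1.

Form $\hat X=[X\;\;\mathrm{diag}(\nu(x_i))]$, whose rows have $\ell_1$ norm 2. If $y=\lambda^T\hat X$ and $j\le m$, the triangle inequality for $\nu$ gives
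$$|y_j|=\nu(y_je_j)\le\sum_{k\le m,\ k\ne j}|y_k|+\sum_i|\lambda_i|\nu(x_i)=\|y\|_1-|y_j|. \tag{3}$$

Now induct on the order of the minor. Given a minor of $X$ with row set $I$ and column set $S$, choose $j\in S$. By the induction hypothesis, Lemma 1 applies to the rows $I$ of $\hat X$ with $Q=S\setminus\{j\}$. Its vector $y$ lies in the row space of $\hat X$, by cofactor expansion. By (3), the minor has modulus $|y_j|\le\|y\|_1/2\le1$. ∎

For a row filter $x=(x_1,\dots,x_p)$, write $\|x\|_w=\sum_jw_j\|x_j\|_1$.

**Corollary 1:** *Let $\nu$ be a seminorm on row filters with $\nu(zx)=\nu(x)$ and $\nu(e_j)\le w_j$. Every $p\times p$ filter $G$ satisfies*
$$\mu(\det G)\prod_{j=1}^p\big(w_j+\nu(e_j)\big)\le\prod_{i=1}^p\big(\|g_i\|_w+\nu(g_i)\big). \tag{4}$$

**Proof:** Let $a$ and $b$ be the products on the left and right. A maximal minor of $\Gamma_N(G)$ omits only $(P-1)p$ columns. By Theorem 1, its modulus is $O((b/a)^N)$, and there are $N^{O(1)}$ such minors. The Cauchy–Binet formula and (1) give
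$$\mu(\det G)^{2N}\le\Delta_N(G)\le N^{O(1)}(b/a)^{2N}.$$
Take $2N$th roots and let $N\to\infty$. ∎

### 3.2. The Threshold at One Half

**Theorem 2:** *If a $p\times p$ filter $G$ satisfies $\mathcal J(G)>1/2$, then it has an absolutely summable, possibly noncausal, inverse, and*
$$\|G\|\,\|G^{-1}\|\le\frac1{2\mathcal J(G)-1}.$$

**Proof:** Normalize $\|G\|=1$. We apply (4) to the columns of $G$, with all weights equal to 1.

Suppose that $u^TG(\zeta)=0$ with $|\zeta|=1$ and $\|u\|_\infty=1$. The seminorm $\nu(x)=|u^Tx(\zeta)|$ then gives $2\mathcal J(G)\le1$, a contradiction. So $\det G$ has no zero on the unit circle, and $a=\|G^{-1}\|$ is finite.

Now take $\nu(x)=\|G^{-1}x\|_1/a$. Each column of $G$ has seminorm $1/a$. Since $\|G\|=1$, every $\nu(e_j)$ lies in $[1/a,1]$, and at least one equals 1. Thus (4) gives
$$2(1+1/a)^{p-1}\mathcal J(G)\le(1+1/a)^p,$$
which is the claim. ∎

Equality holds for $G=\mathrm{diag}(\beta-(1-\beta)z,1,\dots,1)$ with $1/2<\beta\le1$. At $\beta=1/2$ there is no summable inverse.

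Theorem 2 also limits separators of finite length when a channel zero is merely close to the unit circle.

**Corollary 2:** *If $H(\zeta)$ has rank less than $p$ and $0<|\zeta|=\rho\le1$, then every separator of length $M$ satisfies*
$$\mathcal J(WH)\le\frac1{1+\rho^{P-1}}.$$

**Proof:** Take $v\ne0$ with $H(\zeta)v=0$. Write $G=\sum_{k=0}^{P-1}G_kz^k$, $\omega=\zeta/\rho$ and $\lambda=2/(1+\rho^{P-1})$. Then
$$G(\omega)v=\sum_k(1-\lambda\rho^k)\omega^kG_kv,\qquad|1-\lambda\rho^k|\le\lambda-1.$$
Hence $\|G(\omega)v\|_1\le(\lambda-1)\|G\|\|v\|_1$. If $\mathcal J(G)>1/2$, Theorem 2 yields $2\mathcal J(G)-1\le\lambda-1$. Otherwise there is nothing to prove. ∎

For $H=\mathrm{diag}(z-\rho,1,\dots,1)$, this bound is attained by $G=\mathrm{diag}((z^M-\rho^M)/(1+\rho^M),1,\dots,1)$.

### 3.3. The Exact Supremum for Every Channel

Let $V(H)=\sup_W\mathcal J(WH)$, taken over separators of all lengths.

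Let $D=\mathrm{diag}(d_1,\dots,d_p)$ with $d_j>0$, and let $U$ be a $p\times p$ filter. Call $(D,U)$ *admissible* if
$$U(\zeta)v=Dv\ \text{ for all null pairs},\qquad d_j+\|Ue_j\|_1\le1\ \text{ for all }j. \tag{5}$$
Here $D$ represents the recovered sources, and $U$ represents the interference that the nulls force. The pair $D=U=I/2$ is always admissible.

For a row filter $x$, define
$$\nu_w(x)=\inf\{\|u\|_w:\ u(\zeta)v=x(\zeta)v\text{ for all null pairs}\},$$
where $u$ ranges over row filters. A related scalar quantity is the reduced length of Dubickas and Schinzel [16].

**Theorem 3:** *For every channel $H$ of full normal column rank,*
$$V(H)=\sup_{(D,U)\ \mathrm{admissible}}\det D=\min_{\substack{w_j>0\\ \sum_jw_j=p}}\ \prod_{j=1}^p\frac1{w_j+\nu_w(e_j)}. \tag{6}$$
*In particular, $V(H)=1$ if there is no spectral null. If $H(\zeta)$ has rank $p-r$ for some $|\zeta|=1$, then $2^{-p}\le V(H)\le2^{-r}$.*

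We first construct separators from admissible pairs. The construction also gains from a finite window, which will be needed in Section 3.4.

**Lemma 2:** *There are constants $A_0,C_1,c_1>0$, depending only on $H$, with the following property. Let $(D,U)$ be admissible with $\det D\ge2^{-p-1}$, and let $A\ge A_0$ be an integer. For every sufficiently large $M$, some separator of length $M$ satisfies*
$$\mathcal J_N(WH)\ge\det D\cdot\exp\Big(-\frac{C_1}{A^2}+\frac{c_1M\|U\|_2^2}{AN}\Big)\quad\text{for all }N\ge P. \tag{7}$$

**Proof:** The constants $C,c>0$ depend only on $H$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with $H,D,U,A$ fixed. Note that $2^{-p-1}\le d_j\le1$.

*Step 1: fixed filters.* Let $\phi$ be a nonzero $p\times p$ minor of $H$. The adjugate gives a filter $W_0$ with $W_0H=\phi I$. Factor $\phi=\phi_0\phi_1$ over the reals, where $\phi_1$ contains exactly the unit circle roots $\zeta_1,\dots,\zeta_s$, listed with multiplicity. Truncating the Laurent series of $1/\phi_0$ gives a filter $\psi$ with $\|\psi\phi_0-1\|_1\le A^{-2}$.

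By (5), the rows of $D-U(\zeta_l)$ lie in the row space of $H(\zeta_l)$. Interpolation with conjugate data at conjugate points therefore gives a real filter $W_1$ such that
$$F=D-U-W_1H$$
vanishes at every $\zeta_l$.

*Step 2: a long echo.* Let $\mathcal B$ be the set of integers $b$ with $|\zeta_l^b-1|\le A^{-2}$ for all $l$. This is a Bohr set, so it has bounded gaps. Let $m$ be its largest element not exceeding $M/((2s+3)A)$, and put
$$n=Am,\qquad\theta=2^{-p-2}.$$
For $1\le i\le m$, choose $b_i\in\mathcal B$ nearest to $-\frac{\theta}{1-\theta}(\frac m2+i)$. Define
$$\pi(z)=\theta z^m+\frac{1-\theta}m\sum_{i=1}^mz^{b_i},\qquad G_0=D-\pi U.$$
The coefficients of $\pi$ form a probability distribution on $\mathcal B\cap[-m,m]$ with mean $O(1)$. In particular, $\|G_0\|\le1$. Each integer occurs $O(1)$ times among the $b_i$, so $\|\pi-\theta z^m\|_2^2=O(1/m)$.

*Step 3: the separator.* We use notch filters of the classical Wiener–Ditkin type [17]:
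$$t(z)=\Big(\frac1n\sum_{i=0}^{n-1}z^i\Big)^2,\qquad\chi(z)=\prod_{l=1}^s\big(1-t(z/\zeta_l)\big).$$
The filter $\chi$ is real and divisible by $\phi_1$. Put
$$E=G_0-W_1H=F+(1-\pi)U,\qquad G_1=G_0-(1-\chi)E.$$
Then $G:=\psi\phi_0G_1$ equals $WH$ for
$$W=\psi\big(\phi_0W_1+(\chi/\phi_1)EW_0\big).$$
The length of $W$ is at most $2sn+2m+O(1)$, which is at most $M$ for large $M$.

*Step 4: size of the correction.* We have $\|t\|_1=1$, $\|(1-z)t\|_1\le2/n$ and $\|(1-z)^2t\|_1\le4/n^2$. Since $F(\zeta_l)=0$, it follows that $\|t(z/\zeta_l)F\|_1=O(1/n)$.

For every integer $b$,
$$z^b-1=b(z-1)+(z-1)^2r_b(z),\qquad\|r_b\|_1\le b^2.$$
Averaging with respect to $\pi$ gives $\|t(1-\pi)\|_1\le4A^{-2}+o(1)$. The definition of $\mathcal B$ gives $\|\pi(\zeta_lz)-\pi(z)\|_1\le A^{-2}$. Hence
$$\|t(z/\zeta_l)(1-\pi(z))\|_1\le5A^{-2}+o(1).$$

Now expand
$$1-\chi=\sum_lt(z/\zeta_l)\prod_{i<l}\big(1-t(z/\zeta_i)\big).$$
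Each factor in the product has $\ell_1$ norm at most 2. Thus, for large $M$,
$$\|G_1-G_0\|_1\le CA^{-2}. \tag{8}$$
The same expansion and $\|t\|_2^2\le1/n$ give $\|1-\chi\|_2^2\le C/n$. Since $\|E\|_1=O(1)$, the filter $G_2=D-\theta z^mU$ satisfies
$$\|G_1-G_2\|_2^2=O(1/m). \tag{9}$$

*Step 5: the Mahler measure.* Let $f_i=\det G_i$. For large $m$, $f_2$ is a polynomial with $f_2(0)=\det D$, so $\mu(f_2)\ge\det D$. On the unit circle, $\theta D^{-1}U(z)$ has $\ell_1$ operator norm at most $1/2$. Therefore $|f_2|\ge2\eta$ there, with $\eta=4^{-p-1}$.

The filters $G_1,G_2$ are uniformly bounded on the circle, so (9) gives $\|f_1-f_2\|_2^2=O(1/m)$. The set where $|f_1|<\eta$ thus has measure $O(1/m)$. We can therefore divide the circle into arcs of a common length $\ell$ of order $1/m$, each containing a point $z_0$ with $|f_1(z_0)|\ge\eta$.

Consider the entire functions $h(u)=f_1(z_0e^{i\ell u})$, over all arcs and all large $M$. The exponents of $f_1$ are $O(m)$, so the maximum principle bounds these functions uniformly on compact sets. As $|h(0)|\ge\eta$, they form a normal family with no identically zero limit.

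Along any convergent sequence in this family, Hurwitz's theorem factors $h$ near $[-1,1]$ into boundedly many linear factors and a function uniformly bounded above and away from zero. Consequently $\int_{-1}^1\log^2|h|$ is bounded over the family.

Summing over the arcs shows that $\log|f_1|$ is bounded in $L^2$. The difference $\log|f_1|-\log|f_2|$ tends to zero in measure, and hence also in $L^1$. We conclude that
$$\mu(\det G_1)\ge(1-o(1))\det D. \tag{10}$$

*Step 6: the gain from the echo.* Put $k=\lfloor\theta m/4\rfloor$, so that $cM/A\le k\le N$. The supports of $D$, $\theta z^mU$ and $(\pi-\theta z^m)U$ are more than $k$ apart. Therefore
$$\Gamma_k(G_0)\Gamma_k(G_0)^T\succeq I_k\otimes D^2+\theta^2T,\qquad T=\Gamma_k(U)\Gamma_k(U)^T.$$
Here $\operatorname{tr}T=k\|U\|_2^2$, and the eigenvalues of $\theta^2T$ are at most $\theta^2p^2\le1$. Using $D\preceq I$ and $\log(1+x)\ge x/2$ on $[0,1]$, we obtain
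$$\Delta_k(G_0)\ge(\det D)^{2k}\exp\big(\theta^2k\|U\|_2^2/2\big).$$

All singular values of $\Gamma_k(G_0)$ are at least $2^{-p-1}$. By (8), passing to $G_1$ changes each by at most $CA^{-2}$. For $A_0$ large, this gives $\Delta_k(G_1)\ge e^{-Ck/A^2}\Delta_k(G_0)$. Combining this with (1) and (10), for large $M$,
$$\Delta_N(G_1)^{1/(2N)}\ge\det D\cdot\exp\Big(-\frac C{A^2}+\frac{\theta^2k\|U\|_2^2}{4N}\Big).$$

Finally, $|\psi\phi_0|\ge1-A^{-2}$ on the circle. Comparing the symbols of the Toeplitz matrices $\Gamma_N\Gamma_N^T$ gives $\Delta_N(G)\ge(1-A^{-2})^{2Np}\Delta_N(G_1)$. Also $\|G\|\le1+CA^{-2}$ by (8). This proves (7). ∎

**Proof of Theorem 3:** Let $V'$ be the middle term of (6), and let $\Phi(w)$ be the product in the last term.

First, $V(H)\le\Phi(w)$ for every positive $w$ with sum $p$. Indeed, $\nu_w$ satisfies the hypotheses of Corollary 1 and vanishes on the rows of $G=WH$. If $\|G\|=1$, then
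$$\sum_i\|g_i\|_w=\sum_jw_j\|Ge_j\|_1\le p.$$
By the arithmetic-geometric mean inequality, the right side of (4) is at most 1.

Second, $V'\le V(H)$. Since $V'\ge2^{-p}$, it suffices to consider the pairs covered by Lemma 2. Let $N\to\infty$ in (7), and then let $A\to\infty$.

Third, $\Phi(w)\le V'$ for some $w$. Consider maximizing the concave function $\sum_j\log d_j$ over the convex set defined by $d_j>0$ and the equations in (5), subject to the $p$ convex inequalities in (5). The value is finite, and $D=U=I/3$ satisfies the inequalities strictly. By the Lagrange multiplier theorem for convex programs [18, §8.3], there is $w\ge0$ with
$$\log V'=\sup\sum_i\big(\log d_i-w_id_i-\|u_i\|_w+w_i\big).$$
Here $u_i$ is row $i$ of $U$, and the supremum is over the whole convex set.

For fixed $d_i$, the infimum of $\|u_i\|_w$ is $d_i\nu_w(e_i)$. Since $\nu_w(e_i)\le w_i$, finiteness forces every $w_i>0$. Maximizing over $d_i$ gives
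$$\log V'=\log\Phi(w)-p+\sum_iw_i.$$
Rescaling $w$ to have sum $p$ does not increase the right side. This proves (6).

If there is no null, then $(I,0)$ is admissible and $V(H)=1$. For the last claim, take $w=(1,\dots,1)$. Every null pair gives
$$\nu_w(e_j)\ge|v_j|/\|v\|_\infty. \tag{11}$$
Choose a $p\times r$ basis matrix of $\ker H(\zeta)$, normalized so that an $r\times r$ submatrix of largest determinant modulus is the identity. By Cramer's rule, all its entries have modulus at most 1. So $\nu_w(e_j)=1$ for at least $r$ indices, and $V(H)\le2^{-r}$. ∎

### 3.4. Global Maxima and Perfect Separation

**Theorem 4:** *Fix a channel of full normal column rank. For each $M$, choose a window length $N\ge P$ and white sources satisfying (A1). Let $G^{(M)}$ be the overall system of any global maximizer of $J_N$ among separators of length $M$.*

*(a) If there is no spectral null, then $\delta(G^{(M)})\to0$ as $M\to\infty$.*

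*(b) If there is a spectral null and $N\le\Lambda P$ for a fixed $\Lambda$, then $\delta(G^{(M)})\ge\delta_0$ for all large $M$. The constant $\delta_0>0$ depends only on $H$ and $\Lambda$.*

*(c) In either case, there are separators of length $M$ with distortion $O(1/M)$.*

**Proof:** Write $G=G^{(M)}$ and normalize $\|G\|=1$. Hadamard's inequality gives
$$\mathcal J_N(G)\le\prod_i\|g_i\|_2. \tag{12}$$

(a) Since $\mathcal J_N\ge\mathcal J$ and $V(H)=1$, the left side of (12) is at least $1-o(1)$. Also $\|g_i\|_2\le\|g_i\|_1$ and $\sum_i\|g_i\|_1\le p$. Hence both norms of every row tend to 1.

The largest coefficient modulus in row $i$ is at least $\|g_i\|_2^2/\|g_i\|_1$, so it also tends to 1. As $\|G\|=1$, these $p$ coefficients eventually lie in different columns. Thus $\delta(G)\to0$.

(b) We first show that the maximum exceeds $V=V(H)$ by a fixed amount. For a large integer $A$, choose an admissible pair with $\det D\ge e^{-1/A^2}V\ge2^{-p-1}$.

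Fix $D$, the signs of the coefficients of $U$, and its column norms. The coefficient moduli then form a nonnegative solution of a system of linear equations whose number depends only on $H$. By Carathéodory's theorem, we may assume that the number of nonzero coefficients of $U$ is bounded in terms of $H$.

Take a null pair and an index $i$ with $|v_i|=\|v\|_\infty$. Equation (5) gives $\|U\|_1\ge d_i\ge2^{-p-1}$. Therefore $\|U\|_2^2\ge c$ for some $c>0$ depending only on $H$. Since $N\le2\Lambda M$ for large $M$, Lemma 2 gives
$$\mathcal J_N(G)\ge V\exp\Big(-\frac{C_1+1}{A^2}+\frac{c_1c}{2\Lambda A}\Big).$$
Fix $A$ so large that the exponent is positive. Then $\mathcal J_N(G)\ge V+\gamma$ for all large $M$, where $\gamma>0$ depends only on $H$ and $\Lambda$.

We next show that a system of small distortion cannot reach this value. The infimum defining $\delta(G)$ is obtained by retaining $p$ coefficients of $G$, possibly zero, one in each row and column. Permute, delay and negate rows so that these coefficients form a constant diagonal matrix $D'\succeq0$. These operations preserve $\|G\|$, the row norms and the relations $G(\zeta)v=0$.

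With $U'=D'-G$, either $\det D'=0$ or $(D',U')$ is admissible. Theorem 3 gives $\det D'\le V$ in both cases. Since $\|G\|_2^2\le p$, we have $\|U'\|_2\le\varepsilon:=\sqrt{p\,\delta(G)}$. By (12),
$$V+\gamma\le\prod_i(d_i'+\varepsilon)\le V+(1+\varepsilon)^p-1.$$
This bounds $\delta(G)$ from below by a positive constant.

(c) Use the filters from the proof of Lemma 2, taking both $n$ and the truncation length of $\psi$ to be small fixed fractions of $M$. The separator $\psi(\chi/\phi_1)W_0$ has overall system $\psi\phi_0\chi I$. Here $\|\psi\phi_0-1\|_1$ is exponentially small in $M$, and $\|\chi-1\|_2^2=O(1/M)$. ∎

For a general channel, part (b) makes no claim when $N/P$ is unbounded. The last example below covers every $N\ge P$ for one channel.

## 4. EXAMPLES

**Pure delays.** Let $p\ge2$, and let $H_{ij}=z^{\tau_{ij}}$ with integer delays and full normal column rank. This is the anechoic far-field model. The matrix $H(1)$ consists of ones, so the vector of all $p$th roots of unity is a null vector. By (6) and (11),
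$$V(H)=2^{-p}.$$
Every such array therefore has the smallest possible value, whatever the number of sensors, and Theorem 4(b) applies to it.

**One real null direction.** Suppose that the only null pairs are $(1,v)$ for the nonzero multiples of a single real vector $v$. Then
$$V(H)=\max\Big\{\prod_jd_j:\ 0<d_j\le1,\ \sum_jd_j|v_j|\le\tfrac12\|v\|_1\Big\}.$$
Indeed, (5) implies $\|Dv\|_1\le\sum_j(1-d_j)|v_j|$, which is the displayed constraint. Conversely, this constraint makes the constant matrix
$$U_{ij}=\frac{d_iv_i(1-d_j)\operatorname{sign}(v_j)}{\sum_k(1-d_k)|v_k|}$$
satisfy (5). For $v=(1,\beta)$, the value is $(1-\beta)/2$ when $0\le\beta\le1/3$, and $(1+\beta)^2/(16\beta)$ when $1/3\le\beta\le1$.

**All maximizers for one channel.** Let $\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $H=I-z\Sigma$.

**Proposition 1:** *For white sources satisfying (A1), every $M\ge1$ and every $N\ge M+1$, the global maximizers of $J_N$ for this channel give exactly $G=I-z^M\Sigma^M$, up to a common scale and a signed permutation of the rows.*

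**Proof:** We reduce to differences of coordinate vectors, as in the study of Schinzel's norm in [10]. Index coefficients by the source $j$ and the delay $k$, and divide them into two classes by the parity of $j+k$. Each row of $WH$ sums to zero on each class. Hence $g_i$ is $h_i=\|g_i\|_1/2$ times a convex combination of *edges*, meaning differences of two coordinate vectors in the same class. If $\|G\|=1$, then $h_1+h_2\le1$.

The quantity $\sqrt{\Delta_N}$ is a seminorm in each row of $\Gamma_N(G)$. It is therefore at most $(h_1h_2)^N$ times an average of terms $\sqrt{\det BB^T}$. Each $B$ is the incidence matrix of a graph with $2N$ edges and $2(N+M)$ vertices.

The determinant $\det BB^T$ vanishes unless the graph is a forest. For a forest, it is the product of the sizes of the $2M$ components. This product is largest exactly when the sizes differ by at most one. The system $(I-z^M\Sigma^M)/2$ attains the resulting bound, and it arises from $W=\frac12\sum_{l=0}^{M-1}(z\Sigma)^l$.

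Conversely, a maximizer has $h_1=h_2=1/2$, and every graph of positive weight in the average is optimal. Such a graph has no isolated vertex, because its mean component size exceeds 2. Choose one edge from each of $g_1$ and $g_2$, and use them in all $N$ shifts. To cover the vertices with the first and last delays, both edges must join delay 0 to delay $M$, and they must lie in different classes. This holds for every choice of edges, so each row is a single such edge. ∎

For odd $M$, the first output of the maximizer is $s_1(n)-s_2(n-M)$, where $s_1,s_2$ are the sources. The two sources thus remain mixed with equal power. The distortion is $1/2$ for every $M$. In contrast, a separator of the same length realizes $I-\frac1M\sum_{l=1}^M(z\Sigma)^l$, whose distortion is $1/(M+1)$.
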